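\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PV}{\operatorname{PV}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Proving Consistency of PRIME Using the Ratio Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportional marginal effects measure variable importance without rewarding inactive inputs for their correlation with active ones. Cho and Joseph recently introduced an estimator of these effects, called PRIME, and proved it consistent. Their proof has to control the proportional value near games that take the value zero, which it does through estimates on permutations and a compactness argument. In this article, we replace that analysis by one short induction. The key observation is that the reciprocal of the ratio potential solves a linear recursion, which still makes sense when the game has zeros. We recover the consistency theorem under its original hypotheses, and find in addition that the error of PRIME is at most an explicit constant times the error of the estimated risks.
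\end{abstract}

\section{Introduction}

How much of the variation in an output should be credited to each of several correlated inputs? A common answer is the Shapley effect \citep{owen2014,song2016}, but it can reward an input that plays no part in the model. Take $y=x_1$, where $x_1$ and $x_2$ are jointly Gaussian with unit variances and correlation $\rho\in(-1,1)$. The Shapley effect of $x_2$ is then $\rho^2/2$. \citet{herin2024} introduced proportional marginal effects (PME), which give $x_2$ the value zero. They apply the proportional value of \citet{feldman1999} and \citet{ortmann2000} to total Sobol' indices \citep{homma1996}, following the approach of \citet{feldman2005} to linear regression.

\citet{cho2026} carried PME over to noisy data. Their estimator, proportional inclusive marginal effects (PRIME), screens the inputs by a search adapted from \citet{huang2025} and allocates importance among the survivors. Their main result, Theorem~3, states that PRIME is consistent even when the number of inputs grows with the sample size $n$. The difficulty is that the screen may keep inactive inputs, whose total indices vanish. In the example above, the total indices are $(1-\rho^2,0)$, and positive estimates $(a,b)$ produce the allocation $(a,b)/(a+b)$. As they observe, this map has no limit at $(0,0)$, although it is well behaved at $(1-\rho^2,0)$. One must therefore prove stability near the particular zeros that occur, and do so uniformly in $n$.

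The only earlier proof that we know is theirs, and it rests on a continuity lemma in their Supplement. That lemma writes the proportional value as a weighted average over orderings of the inputs. A rearrangement argument shows that the orderings which do not begin with all the inactive inputs have little weight, and the weights of the others are then factorized. Further limiting arguments deal with zeros in the estimates and with uniformity.

Our first contribution is to replace this lemma by a single inequality, Proposition~\ref{prop:stability}. We normalize the reciprocal of the ratio potential so that it lies in $[0,1]$, write down the linear recursions for the true and estimated games, and subtract one from the other. The same inequality identifies the population target. Our second contribution comes at no extra cost: the inequality is linear in the perturbation, so PRIME inherits the convergence rate of the risk estimates. Table~\ref{tab:comparison} compares the two proofs.

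\begin{table}[ht]
\centering
\small
\caption{Treatment of the allocation step in the two proofs.}
\label{tab:comparison}
\begin{tabular}{l|l|l}
\toprule
Task & \citet{cho2026} & This article\\
\midrule
Stability at the true game & Rearrange and factorize orderings & Induction on subsets\\
Zeros in the estimated game & Diagonal sequence of regularizations & Limit in the inequality\\
Uniformity in $n$ & Compactness and subsequences & Explicit constant\\
Population target & Formula of \citet{herin2024} & Zero perturbation\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The ratio potential \citep{feldman1999,ortmann2000} is a multiplicative counterpart of the potential of \citet{hart1989}, and \citet{feldman2007} used restricted potentials to differentiate the proportional value. The shifted game to which we compare appears in Theorem~1 of \citet{herin2024}. Subtracting two recursions is the usual discrete Gronwall device. The elementary arguments for the screen and for passing from risks to total indices are those of \citet{cho2026}, and we give them in full in condensed form.

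Section~\ref{sec:pme} defines PME and states the inequality. Section~\ref{sec:prime} applies it to PRIME on a given set of inputs, and Section~\ref{sec:selection} adds the screen and states the consistency theorem. Section~\ref{sec:conclusion} contains closing remarks. All proofs are in the Supplementary Material.

\section{From Total Sobol' Indices to PME}
\label{sec:pme}

We abbreviate $B\setminus\{i\}$ and $B\cup\{i\}$ to $B\setminus i$ and $B\cup i$. A \emph{game} on a finite nonempty set $D$ is a real function on the subsets of $D$ that vanishes at $\varnothing$. It is \emph{positive} if all its other values are positive. Let $\mathcal M_D$ be the closed convex set of games $t$ that are nondecreasing under inclusion and have $t(D)=1$.

\subsection{Total Sobol' Indices}

Let $Y$ be a square-integrable output and $X$ a vector of inputs indexed by $P=\{1,\ldots,p\}$. For $S\subseteq P$, the explained variance and the risk are
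\[
 V(S)=\Var\{\E(Y\mid X_S)\},\qquad
 \mathcal L(S)=\E\{\Var(Y\mid X_S)\}=\Var(Y)-V(S).
\]
By Jensen's inequality, $V$ is nondecreasing. A set $S$ is \emph{mean-sufficient} if $V(S)=V(P)$. Like \citet{cho2026}, we assume throughout that $V(P)>0$ and that there is exactly one inclusion-minimal mean-sufficient set $A$, whose elements are the \emph{active} inputs. Every mean-sufficient set contains a minimal one, so
\begin{equation}
 V(S)=V(P)\quad\Longleftrightarrow\quad A\subseteq S.
 \label{eq:sufficient}
\end{equation}
When $V(C)>0$, the total Sobol' indices within $C\subseteq P$ form the game $T_C\in\mathcal M_C$ given by
\[
 T_C(B)=\frac{V(C)-V(C\setminus B)}{V(C)}
       =\frac{\mathcal L(C\setminus B)-\mathcal L(C)}{V(C)},
 \qquad B\subseteq C.
\]

\subsection{Proportional Marginal Effects}

For a positive game $t\in\mathcal M_D$, define $Q_t>0$ by
\begin{equation}
 Q_t(\varnothing)=1,\qquad
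 t(B)\,Q_t(B)=\sum_{i\in B}Q_t(B\setminus i),\qquad B\subseteq D.
 \label{eq:recursion}
\end{equation}
The function $1/Q_t$ is the ratio potential, and the \emph{proportional value} is
\[
 \PV_i(D,t)=\frac{Q_t(D\setminus i)}{Q_t(D)},\qquad i\in D.
\]
This is one of the two equivalent standard definitions \citep[Definition~3]{herin2024}; we will not need the one based on orderings. By \eqref{eq:recursion}, the entries of $\PV(D,t)$ are positive and sum to one.

For a general $t\in\mathcal M_D$, let $t^{(\epsilon)}$ be obtained by raising every zero of $t$ on a nonempty set to $\epsilon$. For small $\epsilon>0$ this is a positive game in $\mathcal M_D$, and the extended proportional value is
\[
 \PV^0(D,t)=\lim_{\epsilon\downarrow0}\PV(D,t^{(\epsilon)}).
\]
The limit exists because each entry is a bounded rational function of $\epsilon$. The PME vector, which is the target of estimation, is $\psi^\star=\PV^0(P,T_P)$.

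To see why \eqref{eq:recursion} is useful near zeros, return to two inputs with singleton values $a$ and $b$. Then $Q_t(D)=1/a+1/b$ diverges as $b\downarrow0$. However, $Q_t/Q_t(D)$ remains in $[0,1]$ and solves the same linear equations. Passing to the limit in these equations never requires division by $b$. The following result makes this observation general and quantitative.

\begin{proposition}[Stability at null coalitions]
\label{prop:stability}
Let $t\in\mathcal M_D$, $E\subsetneq D$, and $c>0$ satisfy
\[
 t(B)=0\quad(B\subseteq E),\qquad t(B)\geq c\quad(B\nsubseteq E).
\]
Define the positive game $t_E(B)=t(E\cup B)$ on $D\setminus E$, and let $\phi\in\mathbb R^D$ be $\PV(D\setminus E,t_E)$ padded with zeros on $E$. Then, with $d=|D|$, every $s\in\mathcal M_D$ satisfies
\begin{equation}
 \|\PV^0(D,s)-\phi\|_\infty
 \leq 2\left(\frac{d+1}{c}\right)^{d}\|s-t\|_\infty.
 \label{eq:stability}
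\end{equation}
In particular, $\PV^0(D,t)=\phi$.
\end{proposition}

\section{PRIME}
\label{sec:prime}

The data are $n$ independent copies of $(X,Y)$. For a nonempty $S\subseteq P$, \citet{cho2026} fit a linear model to the $K$ nearest neighbors of observation $i$ in the standardized $S$-coordinates. Let $g_i(S)$ be its residual sum of squares divided by $K-|S|-1$, and let $g_i(\varnothing)$ be the sample variance of $Y$. The risk estimate is $\widehat{\mathcal L}(S)=n^{-1}\sum_i g_i(S)$, computed with a prescribed neighbor count $K=K_n(|S|)$. These details enter the consistency theorem only through its hypotheses.

Given a nonempty $C\subseteq P$, write $[x]_+=\max(x,0)$ and set
\[
 \widehat V_C=[\widehat{\mathcal L}(\varnothing)-\widehat{\mathcal L}(C)]_+,
 \qquad
 \widehat T_C(B)=\frac{[\widehat{\mathcal L}(C\setminus B)-\widehat{\mathcal L}(C)]_+}{\widehat V_C},
 \qquad B\subseteq C,
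\]
where the second definition requires $\widehat V_C>0$. Let $\widetilde T_C$ be the Euclidean projection of $\widehat T_C$ onto $\mathcal M_C$. The allocation $\widehat\psi(C)\in\mathbb R^p$ is $\PV^0(C,\widetilde T_C)$ padded with zeros outside $C$. Proposition~\ref{prop:stability} gives a deterministic bound on its error whenever $C$ contains the active inputs.

\begin{proposition}
\label{prop:allocation}
Let $A\subseteq C$, $d=|C|$, and $v=V(A)$. Suppose that $V(C)-V(C\setminus j)\geq\Delta>0$ for all $j\in A$, and that
\[
 e=\max_{U\subseteq C}|\widehat{\mathcal L}(U)-\mathcal L(U)|\leq v/4.
\]
Then $\widehat V_C>0$ and
\[
 \|\widehat\psi(C)-\psi^\star\|_\infty
 \leq\frac{16}{v}\left\{\frac{\sqrt2\,(d+1)\,v}{\Delta}\right\}^{d}e.
\]
\end{proposition}

\section{Selection and Estimation}
\label{sec:selection}

It remains to choose $C$. From here on, $p=p_n$ and $A=A_n$ may depend on $n$. The screen compares nested sets $S\subseteq T$ by estimating the gain $\Gamma(S,T)=V(T)-V(S)$. Let $H_i(S,T)=g_i(S)-g_i(T)$, with $K_n(|T|)$ neighbors in both fits. The estimated gain and its \emph{buffer} $b(S,T)\geq0$ are defined by
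\begin{align}
 \widehat\Gamma(S,T)&=\frac1n\sum_{i=1}^nH_i(S,T),\notag\\
 b(S,T)^2&=\frac{2\log\max(2,|T|)}{n(n-1)}
 \sum_{i=1}^n\{H_i(S,T)-\widehat\Gamma(S,T)\}^2.
 \label{eq:buffer}
\end{align}

\subsection{Forward Selection}

The search begins at a set $\widehat S_{\mathrm R}$, obtained by ranking ridge coefficients and cutting the ranking by BIC. While the current set $C$ has fewer than a prescribed number $d_{\max,n}\leq p$ of elements, the search finds a $j\notin C$ that maximizes $\widehat\Gamma(C,C\cup j)$. It adds $j$ if this estimate exceeds $b(C,C\cup j)$, and stops otherwise.

\begin{assumption}
\label{ass:forward}
There is a deterministic set $S_{\mathrm R}^\star$, possibly depending on $n$, such that $\Pr(\widehat S_{\mathrm R}=S_{\mathrm R}^\star)\to1$ and $|S_{\mathrm R}^\star\cup A|\leq d_{\max,n}$. There are constants $\delta,\eta>0$ such that every $C$ in the family
$\mathcal C_A=\{C:S_{\mathrm R}^\star\subseteq C\subsetneq S_{\mathrm R}^\star\cup A\}$ satisfies
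\[
 \gamma(C):=\max_{j\in A\setminus C}\Gamma(C,C\cup j)\geq\delta,
 \qquad
 \Gamma(C,C\cup k)\leq\gamma(C)-\eta\quad\text{for all }k\notin A\cup C.
\]
\end{assumption}

\subsection{Backward Elimination}

Starting from the result of forward selection, the second pass removes from the current set $S$ an input $j$ with $\widehat\Gamma(S\setminus j,S)\leq b(S\setminus j,S)$. It repeats this step, recomputing the estimates, until no such input remains. Let $\widehat A$ be the final set, and let $\mathcal B_A$ be the family of sets visited in this pass, the first and last included, that contain $A$.

\begin{assumption}
\label{ass:backward}
There is a constant $\Delta>0$ such that $\Gamma(S\setminus j,S)\geq\Delta$ for all $S\in\mathcal B_A$ and $j\in A$.
\end{assumption}

The comparisons that matter in the two passes are
\[
 \mathcal P_n=\{(C,C\cup j):C\in\mathcal C_A,\ j\notin C\}
 \cup\{(S\setminus j,S):S\in\mathcal B_A,\ j\in S\}.
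\]
A maximum over an empty $\mathcal P_n$ is taken to be zero.

\begin{assumption}
\label{ass:contrasts}
Every $(S,T)\in\mathcal P_n$ has $|T|\leq M_n$, where $n^{-1}\log\max(2,M_n)\to0$, and
\[
 \max_{(S,T)\in\mathcal P_n}|\widehat\Gamma(S,T)-\Gamma(S,T)|=o_p(1),
 \qquad
 \max_{(S,T)\in\mathcal P_n}\frac1n\sum_{i=1}^nH_i(S,T)^2=O_p(1).
\]
\end{assumption}

Assumptions~\ref{ass:forward}--\ref{ass:contrasts} collect the hypotheses of Propositions~3 and~4 of \citet{cho2026}, with $M_n$ the larger of their two dimension bounds. Under them, the screen keeps every active input.

\begin{proposition}
\label{prop:coverage}
Under Assumptions~\ref{ass:forward}--\ref{ass:contrasts}, $\Pr(A\subseteq\widehat A)\to1$.
\end{proposition}

\subsection{Consistency on the Selected Inputs}

The PRIME estimator is $\widehat\psi=\widehat\psi(\widehat A)$. It is defined on the event $\mathcal G_n=\{\widehat A\neq\varnothing,\ \widehat V_{\widehat A}>0\}$. The following statement is Theorem~3 of \citet{cho2026}, with the bound \eqref{eq:rate} added.

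\begin{theorem}
\label{thm:main}
Let the marginal law of the square-integrable output $Y$ be the same for all $n$, and let Assumptions~\ref{ass:forward}--\ref{ass:contrasts} hold with $\delta,\eta,\Delta$ independent of $n$. Suppose that $|A_n|$ and $|\widehat A|$ are at most a fixed integer $q$, that $v_0=\inf_nV(A_n)>0$, and that
\[
 e_n=\max_{U\subseteq\widehat A}|\widehat{\mathcal L}(U)-\mathcal L(U)|\xrightarrow{p}0.
\]
Then, with probability tending to one, $\mathcal G_n$ occurs and
\begin{equation}
 \|\widehat\psi-\psi^\star\|_\infty\leq\kappa e_n,
 \qquad
 \kappa=\frac{16}{v_0}\left\{\frac{\sqrt2\,(q+1)\Var(Y)}{\Delta}\right\}^{q}.
 \label{eq:rate}
\end{equation}
In particular, $\Pr(\mathcal G_n)\to1$ and, for every $\epsilon>0$,
\[
 \Pr\Bigl\{\max_{j\in P}|\widehat\psi_j-\psi_j^\star|>\epsilon\Bigm|\mathcal G_n\Bigr\}\longrightarrow0.
\]
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

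The zeros that allow PME to exclude inactive inputs are also the obstacle to proving that PRIME is consistent. In the linear recursion for the normalized potential they cause no trouble, and one induction yields both the population target and the stability of the allocation around it. The resulting bound shows that any rate for the subset risks is also a rate for PRIME.

Like the original theorem, ours takes uniform consistency of the estimated risks and gains as a hypothesis. \citet{cho2026} study the local-linear estimator on a fixed subset in separate results, which their consistency proof does not use and which we have not revisited. Finding uniform rates for that estimator, and improving the dependence of $\kappa$ on $q$, are natural next steps.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
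\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}
\begin{center}
{\LARGE Supplementary Material}
\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:stability}}

\begin{proof}
We may assume that $s$ is positive, since the general case follows by applying \eqref{eq:stability} to $s^{(\epsilon)}$ and letting $\epsilon\downarrow0$. Put $r=\|s-t\|_\infty$ and $\lambda=(d+1)/c$. Since $c\leq t(D)=1$, we have $\lambda\geq1$. For $B\subseteq D$, define
\[
 F(B)=\frac{Q_s(B)}{Q_s(D)},
 \qquad
 G(B)=\begin{cases}
 F(E)\,Q_{t_E}(B\setminus E),&B\supseteq E,\\
 0,&\text{otherwise}.
 \end{cases}
\]
Then, for all $B\subseteq D$,
\begin{equation}
 s(B)F(B)=\sum_{i\in B}F(B\setminus i),
 \qquad
 t(B)G(B)=\sum_{i\in B}G(B\setminus i).
 \label{eq:two}
\end{equation}
The first identity is \eqref{eq:recursion} for $s$. In the second, every term vanishes unless $B\supseteq E$; in that case the terms with $i\in E$ vanish, and what remains is \eqref{eq:recursion} for $t_E$. The first identity also gives $F(B\setminus i)\leq s(B)F(B)\leq F(B)$, so $0<F\leq F(D)=1$.

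We show by induction on $|B|$ that $Z=F-G$ satisfies
\begin{equation}
 |Z(B)|\leq r\lambda^{|B|}.
 \label{eq:induction}
\end{equation}
If $B=E$, then $Z(B)=0$. If $B\subsetneq E$, choose $i\in E\setminus B$. Since $G(B)=0$ and $t(B\cup i)=0$,
\[
 0<Z(B)=F(B)\leq s(B\cup i)F(B\cup i)\leq r.
\]
These two cases include $B=\varnothing$. If $B\nsubseteq E$, subtracting the identities in \eqref{eq:two} gives
\[
 t(B)Z(B)=\sum_{i\in B}Z(B\setminus i)+\{t(B)-s(B)\}F(B).
\]
Here $t(B)\geq c$, so $c|Z(B)|\leq dr\lambda^{|B|-1}+r\leq cr\lambda^{|B|}$. This proves \eqref{eq:induction}.

Finally, the definitions give $\PV_i(D,s)=F(D\setminus i)$ and $G(D\setminus i)=\phi_iG(D)$ for every $i\in D$. Using $F(D)=1$ and $0\leq\phi_i\leq1$, we obtain
\[
 |\PV_i(D,s)-\phi_i|=|Z(D\setminus i)-\phi_iZ(D)|\leq2r\lambda^d.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:allocation}}

\begin{proof}
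Let $A\subseteq D\subseteq P$ and $E=D\setminus A$. By \eqref{eq:sufficient}, $V(D)=v$, and $T_D(B)=0$ exactly when $B\subseteq E$. For $B\subseteq A$,
\[
 T_D(E\cup B)=\{v-V(A\setminus B)\}/v=T_A(B).
\]
Thus Proposition~\ref{prop:stability} applies to $t=T_D$, and for every such $D$ its vector $\phi$ is $\PV(A,T_A)$ padded with zeros. The choice $D=P$, $s=t$, for which the size of $c$ is irrelevant, shows that this padded vector is $\psi^\star$. For $D=C$, monotonicity allows $c=\Delta/v$. Both $\widehat\psi(C)$ and $\psi^\star$ vanish outside $C$, so
\begin{equation}
 \|\widehat\psi(C)-\psi^\star\|_\infty
 \leq2\{(d+1)v/\Delta\}^d\,\|\widetilde T_C-T_C\|_\infty,
 \label{eq:reduction}
\end{equation}
provided that $\widehat V_C>0$.

The map $x\mapsto[x]_+$ is $1$-Lipschitz, so the numerator of $\widehat T_C(B)$ is within $2e$ of $vT_C(B)$. The case $B=C$ gives $|\widehat V_C-v|\leq2e$, and hence $\widehat V_C\geq v/2>0$. Therefore
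\[
 \frac v2\,|\widehat T_C(B)-T_C(B)|
 \leq|\widehat V_C\widehat T_C(B)-vT_C(B)|+T_C(B)\,|v-\widehat V_C|\leq4e.
\]
Projection onto the closed convex set $\mathcal M_C$ does not increase the Euclidean distance to $T_C\in\mathcal M_C$. Consequently,
\[
 \|\widetilde T_C-T_C\|_\infty\leq\|\widetilde T_C-T_C\|_2
 \leq\|\widehat T_C-T_C\|_2\leq2^{d/2}\,8e/v.
\]
Substitution in \eqref{eq:reduction} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coverage}}

\begin{proof}
Let $\xi_n$ be the largest of the errors $|\widehat\Gamma-\Gamma|$ and the buffers $b$ over $\mathcal P_n$. The centered sum of squares in \eqref{eq:buffer} is at most $\sum_iH_i^2$, so Assumption~\ref{ass:contrasts} gives $\xi_n=o_p(1)$. It therefore suffices to show that $A\subseteq\widehat A$ whenever $\widehat S_{\mathrm R}=S_{\mathrm R}^\star$ and $2\xi_n<\min(\delta,\eta,\Delta)$.

If the forward search is at $C\in\mathcal C_A$, then $|C|<d_{\max,n}$, and the winning candidate has estimated gain at least $\gamma(C)-\xi_n$. This exceeds $\gamma(C)-\eta+\xi_n$, so the winner is active. It also exceeds $\xi_n$, so the winner is added. Starting from $S_{\mathrm R}^\star$, the search thus stays in $\mathcal C_A$ and keeps growing until it contains $A$.

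If the backward pass is at $S\supseteq A$, every $j\in A$ has $\widehat\Gamma(S\setminus j,S)\geq\Delta-\xi_n>\xi_n\geq b(S\setminus j,S)$. Hence no active input is ever removed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Proposition~\ref{prop:coverage}, the event $\Omega_n=\{A_n\subseteq\widehat A,\ e_n\leq v_0/4\}$ has probability tending to one. On $\Omega_n$, the set $\widehat A$ is nonempty and belongs to $\mathcal B_A$, so Assumption~\ref{ass:backward} supplies the margin needed to apply Proposition~\ref{prop:allocation} with $C=\widehat A$. Since $d\leq q$ and $\max(v_0,\Delta)\leq v\leq\Var(Y)$, we conclude that $\Omega_n\subseteq\mathcal G_n$ and that \eqref{eq:rate} holds on $\Omega_n$. It follows that
\[
 \Pr\{\|\widehat\psi-\psi^\star\|_\infty>\epsilon\mid\mathcal G_n\}
 \leq\frac{\Pr(\Omega_n^c)+\Pr(\kappa e_n>\epsilon)}{\Pr(\Omega_n)}
 \longrightarrow0.\qedhere
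\]
\end{proof}

\end{document}
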